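# Adaptive Laguerre deconvolution for any nonnegative noise, with minimax rates for log-normal and other flat errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density or the survival function of a nonnegative variable $X$ from $n$ copies of $X+Y$, where the noise $Y$ is nonnegative, independent of $X$ and of known law. For the Laguerre projection estimators of Mabon (2017), we give an empirical penalty and prove an oracle inequality with an explicit remainder and a leading constant arbitrarily close to one. It holds for every noise law, every square-integrable target and every finite collection of dimensions.

We then find the minimax rate over Laguerre–Sobolev balls of index $s$ when the noise is a generalized gamma convolution satisfying two growth conditions, one of which makes it flat at the origin. The result holds for densities if $s>0$ and for survival functions if $s\ge2$, and the penalized estimator attains the rate without knowing $s$. The rate is $(\log n)^{-3s}$ for inverse Gamma or inverse Gaussian noise, and $(\log n)^{-s}e^{-s\sigma\sqrt{2\log n}}$ for log-normal noise with shape parameter $\sigma$. For log-normal noise, no density estimator confined to Mabon's model collection is rate optimal.

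**Keywords.** Deconvolution. Laguerre basis. Oracle inequality. Minimax lower bound. Generalized gamma convolution. Survival function.

**AMS Subject Classification:** 62G05, 62G07, 62C20, 60E07.

## 1. Introduction

### 1.1. Model

A duration of interest is often recorded only after a random delay, such as an incubation period. The data are then

$$Z_i=X_i+Y_i,\qquad i=1,\dots,n, \tag{1}$$

where the $(X_i,Y_i)$ are independent copies of a pair $(X,Y)$ of independent nonnegative variables. The law $P_Y$ of $Y$ is known, and we write $g$ for its density when it has one. We want to recover the density $f$ or the survival function $S_X$ of $X$.

Several standard delay laws are *flat* at the origin, meaning that $\mathbb P(Y\le y)=o(y^r)$ as $y\to0$ for every $r$. One example is the log-normal law, the classical model for incubation periods (Sartwell, 1950). The inverse Gaussian and inverse Gamma laws are others.

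### 1.2. Bibliographical context

Comte et al. (2017) used the Laguerre basis to turn a convolution on $\mathbb R^+$ into a triangular Toeplitz system with matrix $\mathbf G_m$. Mabon (2017) built projection estimators for Model (1) on this idea.

Write $\varrho_m$ for the spectral norm of $\mathbf G_m^{-1}$, and $f_m$ for the projection of $f$ on the first $m$ basis functions. Mabon's Theorem 4.1 bounds the risk of a penalized density estimator by

$$4\min_m\Big\{\|f-f_m\|^2+\frac{\kappa_1}n\Big(2m\varrho_m^2\wedge(\|g\|_\infty\vee1)\|\mathbf G_m^{-1}\|_F^2\log n\Big)\Big\}+\frac Cn. \tag{2}$$

It assumes that $g$ is bounded and that $\varrho_m$ grows subexponentially. It also restricts the dimensions to

$$m\varrho_m^2\le n/\log n. \tag{3}$$

Her Theorem 4.2 treats $S_X$ when $\mathbb EZ^3<\infty$. Rates are derived only when $g$ vanishes to finite order at zero, the density rate being $n^{-s/(s+2r)}$ for Gamma noise with integer shape $r$. Her Remark 3 notes that inverse Gamma noise is excluded, and her Remark 5 leaves lower bounds open.

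Later work refined this analysis. Under a moment condition, Comte and Genon-Catalot (2018) replaced $m\varrho_m^2$ by $\sqrt m\,\varrho_m^2$ in the variance bound. Dussap (2021) gave a multivariate extension and an improved selection rule. Comte and Mabon (2017) allowed an unknown noise law.

Lower bounds over Laguerre–Sobolev balls are known in related models: see Belomestny et al. (2016) for direct and multiplicatively censored data, and Vareschi (2015) for Laplace deconvolution in Gaussian noise. On the whole line, supersmooth errors were studied by Fan (1991) and Butucea and Tsybakov (2008), over classes defined through the Fourier transform. Laverny et al. (2021) combine Laguerre expansions with generalized gamma convolutions, but there these laws are the object to be estimated. We know of no published minimax rate over Laguerre–Sobolev balls for Model (1) with flat noise.

### 1.3. General strategy

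We keep Mabon's projection estimators and change the penalty and the analysis.

First, we penalize with the trace and the largest eigenvalue of an empirical second-moment matrix. This removes (3) and all assumptions on the noise (Theorem 4.1). The argument follows the model selection method of Birgé and Massart (see Massart, 2007). For data-driven penalties with leading constant near one in direct density estimation, see Lerasle (2012).

Second, we show that $\varrho_m^2$ can greatly overstate the variance. Let $G(z)=\mathbb Ee^{-zY}$. The natural bound on $\varrho_m^2$ involves $G(R)^{-2}$ for a suitable $R$. For every generalized gamma convolution, the variance involves only $G(R)^{-1}$ (Proposition 3.2). The relevant scale is therefore given by

$$G(R_n)=1/n,\qquad m_n=R_n^2\,|G'(R_n)|/G(R_n). \tag{4}$$

Third, under two growth conditions on the noise, we prove that $m_n^{-s}$ is the minimax rate (Theorems 3.4 and 4.3). The lower bound uses a perturbation whose Laplace transform contains the factor $G(z+R)/G(z)$. After convolution with the noise, this factor becomes an exponential tilt of $P_Y$. We can then control the $\chi^2$ distance without any pointwise information on $g$.

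### 1.4. Outline of the paper

Section 2 defines the estimators. Section 3 contains the variance bounds and the lower bounds, and Section 4 the adaptive results. Section 5 computes the rates for specific laws, and Section 6 lists what remains open. The proofs are in Section 7, and the concentration inequalities they use are stated in Section 8.

## 2. Statistical model and estimation procedure

### 2.1. Notations

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R^+)$, $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ for either scalar product. The spectral and Frobenius norms are $\varrho(\cdot)$ and $\|\cdot\|_F$. The symbol $\oint_\rho$ denotes the average over the circle $|w|=\rho$. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for large $n$.

The letter $\theta$ stands for the target, which is either $f$ or $S_X$. We always assume that $\theta\in\mathbb L^2(\mathbb R^+)$.

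### 2.2. Laguerre basis

Let $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$, where $L_k$ is the $k$th Laguerre polynomial, and let $\Phi_k(x)=\int_0^x\varphi_k$. The $\varphi_k$ form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$ and are bounded by $\sqrt2$. For $|w|<1$, put $z_w=(1+w)/(1-w)$. The classical generating function (Szegő, 1975, Section 5.1) gives

$$\sum_{k\ge0}\varphi_k(x)w^k=\frac{\sqrt2\,e^{-xz_w}}{1-w},\qquad \sum_{k\ge0}\Phi_k(x)w^k=\frac{\sqrt2\,(1-e^{-xz_w})}{1+w}. \tag{5}$$

For a power series converging in the unit disc and $0<\rho<1$, Parseval's identity yields

$$\sum_{k<m}|c_k|^2\le\rho^{-2(m-1)}\oint_\rho\Big|\sum_{k\ge0}c_kw^k\Big|^2. \tag{6}$$

Set $b_k(\phi)=\langle\phi,\varphi_k\rangle$ and $[\phi]_s^2=\sum_kk^sb_k(\phi)^2$. Let $\phi_m$ be the projection of $\phi$ on $\mathcal S_m=\operatorname{Span}(\varphi_0,\dots,\varphi_{m-1})$.

For $s,L>0$, the Laguerre–Sobolev class $\Theta^s(L)$ consists of the densities, or the survival functions, with $[\theta]_s^2\le L$. On this class $\|\theta-\theta_m\|^2\le Lm^{-s}$.

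### 2.3. Projection estimators

Let $\mathbf G_m$ be the lower triangular Toeplitz matrix whose first column holds the first $m$ Taylor coefficients of $w\mapsto G(z_w)$. By (5), this is Mabon's matrix when $Y$ has a density. Its diagonal entries equal $G(1)\in(0,1]$, so it is invertible and $\varrho_m=\varrho(\mathbf G_m^{-1})\ge1$.

With $\vec\varphi_m=(\varphi_k)_{k<m}$ and $\vec\Phi_m=(\Phi_k)_{k<m}$, define

$$\Psi_m(x)=\begin{cases}\mathbf G_m^{-1}\vec\varphi_m(x)&\text{if }\theta=f,\\ \mathbf G_m^{-1}\big(\vec\Phi_m(x)-\mathbb E\vec\Phi_m(Y)\big)&\text{if }\theta=S_X.\end{cases}$$

The coordinates of $\Psi_m(x)$ are the first $m$ Taylor coefficients of, respectively,

$$\frac{\sqrt2}{1-w}\,\frac{e^{-xz_w}}{G(z_w)}\qquad\text{and}\qquad\frac{\sqrt2}{1+w}\Big(1-\frac{e^{-xz_w}}{G(z_w)}\Big). \tag{7}$$

Mabon's estimator $\hat\theta_m\in\mathcal S_m$ has coefficient vector $n^{-1}\sum_i\Psi_m(Z_i)$. By (7), $\hat\theta_k$ is the projection of $\hat\theta_m$ on $\mathcal S_k$ for $k\le m$.

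**Lemma 2.1.** *For every noise law, $\mathbb E\Psi_m(Z)=(b_k(\theta))_{k<m}$ and $\sup_{x\ge0}|\Psi_m(x)|^2\le D_m:=22\,m\varrho_m^2$.*

*Proof.* By (5),

$$\mathbb E\vec\varphi_m(x+Y)=\mathbf G_m\vec\varphi_m(x),\qquad\mathbb E\vec\Phi_m(x+Y)-\mathbb E\vec\Phi_m(Y)=\mathbf G_m\vec\Phi_m(x).$$

Since $b_k(f)=\mathbb E\varphi_k(X)$ and $b_k(S_X)=\mathbb E\Phi_k(X)$, the first claim follows.

For the second, $|\vec\varphi_m|^2\le2m$. The generating function of $\Phi_k(x)-\mathbb E\Phi_k(Y)$ has modulus at most $2\sqrt2/|1+w|$. So (6) with $\rho^2=m/(m+1)$ gives $|\vec\Phi_m(x)-\mathbb E\vec\Phi_m(Y)|^2\le8em\le22m$. ∎

Let $\Sigma_m=\mathbb E[\Psi_m(Z)\,{}^t\Psi_m(Z)]$, and put

$$V_m=\operatorname{tr}\Sigma_m,\qquad v_m=\varrho(\Sigma_m),\qquad\lambda_m=3\log D_m,\qquad r_m=\frac{\lambda_mv_m}n+\frac{\lambda_m^2D_m}{n^2}.$$

Then $\|\theta_m\|^2\le v_m\le V_m\le D_m$, and

$$\mathbb E\|\hat\theta_m-\theta\|^2=\|\theta-\theta_m\|^2+\frac{V_m-\|\theta_m\|^2}n. \tag{8}$$

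The quantity $r_m$ will be the remainder in the oracle inequality.

## 3. Bounds on the $\mathbb L^2$ risk

### 3.1. Upper bounds

In this section the noise is a generalized gamma convolution without shift. A known shift can always be subtracted from the data.

**(T1)** There is a nonzero positive measure $U$ on $(0,\infty)$, with $\int\log(1+1/\tau)\,U(d\tau)<\infty$, such that

$$G(z)=e^{-\Lambda(z)},\qquad\Lambda(z)=\int\log(1+z/\tau)\,U(d\tau).$$

This class was introduced by Thorin. It contains the Gamma, positive stable, generalized inverse Gaussian and log-normal laws (Thorin, 1977; Halgreen, 1979; Bondesson, 1992).

**Lemma 3.1.** *Assume (T1). If $z\ne0$ lies in the closed disc with diameter $[0,R]$, then*

$$|G(z)|\ge G(R)\qquad\text{and}\qquad\mathbb E\Big|\frac{e^{-zY}}{G(z)}\Big|^2\le\frac1{G(R)}.$$

The second bound has only one power of $G(R)$, and the variance inherits this.

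**Proposition 3.2.** *Assume (T1). Let $m\ge1$, $R\ge2$ and $B=e^{5m/R}$. For both targets,*

$$V_m\le\frac{8RB}{G(R)},\qquad\varrho_m^2\le\frac B{G(R)^2}.$$

*If $\theta=f$ is bounded, then also*

$$V_m\le(1+\|f\|_\infty)\frac{\sqrt R\,B}{G(R)},\qquad v_m\le\|f\|_\infty\frac B{G(R)}.$$

### 3.2. Rates of convergence

Under (T1), define

$$\mu(t)=t\Lambda'(t)=\int\frac t{t+\tau}\,U(d\tau).$$

The function $\mu$ increases to the total mass of $U$, while $\mu(t)/t$ decreases. The quantities in (4) satisfy $\Lambda(R_n)=\log n$, $R_n\to\infty$ and $m_n=R_n\mu(R_n)$. We use two growth conditions.

**(T2)** $\liminf_{t\to\infty}\mu(t)/\log t>0$.

**(T3)** $\limsup_{t\to\infty}\mu(2t)/\mu(t)<2$.

Since $\mathbb P(Y\le y)\le eG(1/y)$, the noise is flat as soon as $\mu(t)\to\infty$, and (T2) quantifies this. The ratio in (T3) never exceeds $2$, which is the value it would take for a deterministic delay.

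**Proposition 3.3.** *Assume (T1) and (T2), and let $s,L>0$. For both targets and all large $n$,*

$$\min_{m\le n}\ \sup_{\theta\in\Theta^s(L)}\Big\{\|\theta-\theta_m\|^2+\frac{V_m}n+r_m\Big\}\le Cm_n^{-s},$$

*where $C$ depends only on $s$, $L$ and $P_Y$. If (T2) is weakened to $\mu(t)\to\infty$, the left side is at most $m_n^{-s+o(1)}$.*

**Theorem 3.4.** *Assume (T1) and (T3), and let $L>0$. Let $s>0$ if $\theta=f$, and $s\ge2$ if $\theta=S_X$. There is $c>0$, depending only on $s$, $L$ and $P_Y$, such that for all large $n$,*

$$\inf_{\tilde\theta}\sup_{\theta\in\Theta^s(L)}\mathbb E\|\tilde\theta-\theta\|^2\ge c\,m_n^{-s}.$$

*The infimum is over all estimators based on $Z_1,\dots,Z_n$.*

The next result measures the cost of restriction (3).

**Proposition 3.5.** *Assume (T1), let $s,L>0$, and define $\bar R_n$ by $G(\bar R_n)=n^{-1/2}$. There is $c>0$ such that, for large $n$, every density estimator $\tilde f$ with values in the union of the spaces $\mathcal S_m$ satisfying (3) obeys*

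$$\sup_{f\in\Theta^s(L)}\mathbb E\|\tilde f-f\|^2\ge c\,(\bar R_n\log n)^{-s}.$$

## 4. Model selection

### 4.1. An oracle inequality for every noise law

Let $\hat\Sigma_m=n^{-1}\sum_i\Psi_m(Z_i)\,{}^t\Psi_m(Z_i)$. Define $\hat V_m$, $\hat v_m$ and $\hat r_m$ by substituting $\hat\Sigma_m$ for $\Sigma_m$. Given $\varepsilon,\kappa>0$ and a finite nonempty set $\mathcal M$ of positive integers, put

$$\widehat{\operatorname{pen}}(m)=2(1+\varepsilon)\frac{\hat V_m}n+\kappa\hat r_m,\qquad\hat m\in\arg\min_{m\in\mathcal M}\big\{-\|\hat\theta_m\|^2+\widehat{\operatorname{pen}}(m)\big\}.$$

**Theorem 4.1.** *For each $\varepsilon\in(0,1/2]$ there is $\kappa_0(\varepsilon)$ with the following property. If $\kappa\ge\kappa_0(\varepsilon)$, then for every law of $Y$ on $[0,\infty)$, every square-integrable target $\theta\in\{f,S_X\}$, every $n\ge1$ and every $\mathcal M$,*

$$\mathbb E\|\hat\theta_{\hat m}-\theta\|^2\le\min_{m\in\mathcal M}\Big\{(1+6\varepsilon)\,\mathbb E\|\hat\theta_m-\theta\|^2+Cr_m\Big\}+\frac Cn.$$

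*The constant $C$ depends only on $\varepsilon$ and $\kappa$.*

From now on, fix such $\varepsilon$ and $\kappa$ and take $\mathcal M=\{1,\dots,n\}$.

**Corollary 4.2.** *Let $n\ge3$.*

*a) If $f\in\mathbb L^2(\mathbb R^+)$ and $Y$ has a bounded density $g$, then for every $m$ satisfying (3),*

$$\mathbb E\|\hat f_{\hat m}-f\|^2\le(1+6\varepsilon)\Big(\|f-f_m\|^2+\frac{2m\varrho_m^2\wedge\|g\|_\infty\|\mathbf G_m^{-1}\|_F^2}n\Big)+C\,\frac{(m\wedge\log n)\varrho_m^2}n.$$

*b) If $Y$ has a density $g\in\mathbb L^2(\mathbb R^+)$ and $\mathbb EZ<\infty$, then for every $m\le n$ with $\varrho_m^2\le C_0n/\log n$,*

$$\mathbb E\|\hat S_{X,\hat m}-S_X\|^2\le(1+6\varepsilon)\|S_X-S_{X,m}\|^2+C\,\frac{\varrho_m^2\log n}n.$$

*Here $C$ depends on $\varepsilon$, $\kappa$ and $g$, and in b) also on $C_0$ and $\mathbb EZ$.*

Up to these constants, part a) recovers (2) without the growth assumption on $\varrho_m$. Part b) recovers the bound of Mabon's Theorem 4.2 with one moment instead of three.

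### 4.2. Adaptive minimax estimation

**Theorem 4.3.** *Assume (T1)–(T3), and let $L>0$. Let $s>0$ if $\theta=f$, and $s\ge2$ if $\theta=S_X$. The estimator $\hat\theta_{\hat m}$, which uses neither $s$ nor $L$, satisfies*

$$\sup_{\theta\in\Theta^s(L)}\mathbb E\|\hat\theta_{\hat m}-\theta\|^2\ \asymp\ \inf_{\tilde\theta}\sup_{\theta\in\Theta^s(L)}\mathbb E\|\tilde\theta-\theta\|^2\ \asymp\ m_n^{-s}.$$

*If (T2) is weakened to $\mu(t)\to\infty$, both risks equal $m_n^{-s+o(1)}$.*

**Remark 1.** The same estimator also gains for noise that is not flat. Suppose (T1) holds with $U$ of finite mass $r$, as for Gamma noise of shape $r$, and let $s>1$. Densities in $\Theta^s(L)$ are then uniformly bounded, because $\|f\|_\infty\le\sqrt2\sum_k|b_k(f)|$.

Since $\mu\le r$, we have $1/G(R)\le R^r/G(1)$ for $R\ge1$. Proposition 3.2 with $R=2m$ gives $V_m\le Cm^{r+1/2}$, $v_m\le Cm^r$ and $D_m\le Cm^{2r+1}$. Taking $m\asymp n^{2/(2s+2r+1)}$ in Theorem 4.1 bounds the density risk by $Cn^{-2s/(2s+2r+1)}$. This has smaller order than $n^{-s/(s+2r)}$ whenever $r>1/2$.

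## 5. Illustrations

**Corollary 5.1.** *The following laws satisfy (T1)–(T3). For densities with $s>0$ and survival functions with $s\ge2$, the minimax rate over $\Theta^s(L)$ is as listed, and $\hat\theta_{\hat m}$ attains it.*

| Noise | Minimax rate |
|---|---|
| Positive stable, $G(t)=e^{-t^\alpha}$ with $0<\alpha<1$ | $(\log n)^{-s(1+1/\alpha)}$ |
| Density proportional to $y^{p-1}e^{-by-c/y}$, with $c>0$, $b\ge0$, and $p<0$ if $b=0$ | $(\log n)^{-3s}$ |
| Log-normal, $\log Y\sim\mathcal N(a,\sigma^2)$ with $\sigma>0$ | $(\log n)^{-s}e^{-s\sigma\sqrt{2\log n}}$ |

*For log-normal noise, every density estimator confined to the dimensions (3) has maximal risk at least of order*

$$(\log n)^{-3s/2}e^{-s\sigma\sqrt{\log n}}.$$

The second row includes the inverse Gamma and inverse Gaussian laws. By the last assertion, under log-normal noise the procedure behind (2) misses the minimax rate by more than any power of $\log n$. No change of penalty can repair this while (3) is kept.

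## 6. Concluding remarks

Several questions remain open here.

- The rates are obtained up to constants. When $\mu\to\infty$ but (T2) fails, we obtain only the exponent of $m_n$.
- Our lower bound for survival functions needs $s\ge2$, although the upper bound holds for all $s>0$.
- When $U$ has finite mass, Theorem 3.4 does not match the bound of Remark 1.
- For a general noise law, we do not claim that $r_m$ is negligible compared with the variance.

We have also not calibrated $\kappa$ numerically.

## 7. Proofs

Constants $c,C$ may change from line to line.

### 7.1. Proofs of the upper bounds of Section 3

*Proof of Lemma 3.1.* In the disc we have $|z|\le R$ and $|z|^2\le R\,\Re z$. Hence, for all $\tau>0$,

$$|1+z/\tau|\le1+\frac R\tau,\qquad\frac{|1+z/\tau|^2}{1+2\Re z/\tau}=1+\frac{|z|^2}{\tau^2+2\tau\Re z}\le1+\frac R\tau.$$

Take logarithms, integrate against $U$, and use $\mathbb E|e^{-zY}|^2=G(2\Re z)$. ∎

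*Proof of Proposition 3.2.* Let $\rho=(R-1)/(R+1)$. For $|w|=\rho$, the point $z=z_w$ lies on the circle with diameter $[1/R,R]$, so Lemma 3.1 applies. Since $R\ge2$,

$$\rho^{-2m}\le3^{4m/R}\le B,\qquad\oint_\rho|1\pm w|^{-2}=\frac1{1-\rho^2}\le R.$$

Under (T1) the functions (7) are analytic in the unit disc, and

$$\mathbb E\Big|\frac{e^{-zZ}}{G(z)}\Big|^2\le\frac{\mathbb Ee^{-2X\Re z}}{G(R)}\le\frac1{G(R)}.$$

Applying (6) to (7) gives $V_m\le2RB/G(R)$ for the density and $V_m\le8RB/G(R)$ for the survival function.

For $a\in\mathbb R^m$, the vector $\mathbf G_m^{-1}a$ holds the first $m$ Taylor coefficients of $\sum_ka_kw^k/G(z_w)$. So (6) also gives $\varrho_m^2\le B/G(R)^2$.

Now let $f$ be bounded. Then $\mathbb Ee^{-2X\Re z}\le(1+\|f\|_\infty)/(1+\Re z)$. Since $\Re z=(1-\rho^2)/|1-w|^2$,

$$\oint_\rho\frac2{|1-w|^2(1+\Re z)}=\oint_\rho\frac1{1-\Re w}=\frac1{\sqrt{1-\rho^2}}\le\sqrt R.$$

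This proves the refined bound on $V_m$.

Finally, let $|a|=1$ and $\check a(w)=\sum_{k<m}a_kw^{-k}$, so that $\oint_\rho|\check a|^2\le B$. By Cauchy's formula and (5),

$$\langle a,\Psi_m(x+y)\rangle=\sum_{j\ge0}c_j(y)\varphi_j(x),\qquad c_j(y)=\oint_\rho w^j\,\check a(w)\frac{e^{-yz}}{G(z)}.$$

Bessel's inequality gives $\sum_j|c_j(y)|^2\le\oint_\rho|\check a|^2|e^{-yz}/G(z)|^2$. Therefore

$$\mathbb E\langle a,\Psi_m(Z)\rangle^2\le\|f\|_\infty\,\mathbb E\sum_j|c_j(Y)|^2\le\|f\|_\infty B/G(R).\qquad∎$$

*Proof of Proposition 3.3.* If $\mu\to\infty$, then $\Lambda(t)/\log t\to\infty$. Thus $R_n=n^{o(1)}$, and $m_n\le\mu(1)R_n^2=n^{o(1)}$.

Let $0<\gamma<e^{-5}$ be such that $R=\gamma R_n\ge2$, and take $m=\lceil R\mu(R)\rceil$. For large $n$ we have $m\le n$, and

$$\gamma^2m_n\le m\le CR^2,\qquad B\le Ce^{5\mu(R)}.$$

Moreover $\Lambda(R_n)-\Lambda(R)=\int_R^{R_n}\mu(t)\,dt/t\ge\mu(R)\log(1/\gamma)$, which means that

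$$1/G(R)\le n\gamma^{\mu(R)}.$$

Both $\mu(R)$ and $\Lambda(R)$ are at most $CR$, so Proposition 3.2 gives $\lambda_m\le CR$. The same proposition, together with $v_m\le V_m$, then yields

$$V_m/n+r_m\le CR^4(e^5\gamma)^{\mu(R)}, \tag{9}$$

where $C$ depends only on $P_Y$.

Under (T2), fix $\gamma$ so small that $(e^5\gamma)^{\mu(R)}\le R^{-4-2s}$ for large $R$. Then (9) is at most $CR^{-2s}\le Cm^{-s}$. The squared bias is at most $Lm^{-s}$, and $m\ge\gamma^2m_n$. This proves the first claim.

If only $\mu\to\infty$, take $\gamma=R_n^{-\eta}$ with $0<\eta<1/2$. Again $(e^5\gamma)^{\mu(R)}\le R^{-4-2s}$ for large $n$, and now $m\ge m_n^{1-2\eta}$. Since $\eta$ is arbitrary, the second claim follows. ∎

### 7.2. Proof of Theorem 3.4

We first record how to bound $[\phi]_s$. By the Laguerre differential equation, the operator

$$\mathcal L\phi=\tfrac12\big(-(x\phi')'+(x-1)\phi\big)$$

satisfies $\mathcal L\varphi_k=k\varphi_k$. Fix an integer $J\ge\max(1,s/2)$. By induction, $\mathcal L^J$ is a linear combination of the operators $x^a\partial^b$ with $a\le J$ and $b\le a+J$.

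Let $\phi\in\mathbb L^2(\mathbb R^+)$ have $2J$ bounded continuous derivatives on $[0,\infty)$. Integration by parts gives $b_k(\mathcal L^J\phi)=k^Jb_k(\phi)$. The boundary terms vanish because of the factor $x$ and the decay of $\varphi_k$. Hölder's inequality then gives

$$[\phi]_s\le C\,\|\phi\|^{1-s/(2J)}\Big(\max_{a\le J,\ b\le a+J}\|x^a\phi^{(b)}\|\Big)^{s/(2J)}. \tag{10}$$

If $\phi\in\mathbb L^2(\mathbb R^+)$ is only bounded and Lipschitz, one integration by parts gives

$$\tfrac12\int_0^\infty x(\phi'+\phi)(\varphi_k'+\varphi_k)=k\,b_k(\phi).$$

In particular the functions $\sqrt{x/(2k)}\,(\varphi_k'+\varphi_k)$, $k\ge1$, are orthonormal. By Bessel's inequality,

$$[\phi]_1^2\le\tfrac12\int_0^\infty x(\phi'+\phi)^2,\qquad\text{with equality if }\phi\in\mathcal S_m. \tag{11}$$

In the rest of the proof, $n$ is large and constants depend only on $s$, $L$ and $P_Y$.

**Step 1: parameters.** Let $K(t)=G(2t)/G(t)^2$. By concavity of $\Lambda$, we have $\log K(t)\ge\Lambda(t)-\mu(t)$. By (T3), there is $\delta_0>0$ such that, for large $t$,

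$$t(\log K)'(t)=2\mu(t)-\mu(2t)\ge\delta_0\mu(t).$$

With $R=e^{2/\delta_0}R_n$, it follows that $\log K(R)\ge\log n+\mu(R_n)$. Put

$$Q=2J+2,\qquad M=\lceil16\mu(R)\rceil+6(Q+2),\qquad N=MR,\qquad\ell=M/R.$$

Then $\mu(R_n)\le M\le C_1\mu(R_n)$ for some constant $C_1$. Hence $N\asymp m_n$ and $\ell\le C$. With $\beta=\min\{1/2,1/(4C_1)\}$, we obtain

$$K(R)\ge ne^{4\beta M}. \tag{12}$$

**Step 2: the perturbation.** Define

$$F_0(z)=\Big(\frac z{z+\beta R}\Big)^M\Big(1+\frac{\beta z}R\Big)^{-M},\qquad A(z)=\frac{G(z+R)}{G(z)},\qquad F=AF_0.$$

By (T1), $A$ extends analytically to $\mathbb C\setminus(-\infty,0]$, and $|A|\le1$ when $\Re z\ge0$. By the Paley–Wiener theorem, $F_0$ and $F$ are the Laplace transforms of real functions $u_0,u\in\mathbb L^2(\mathbb R^+)$.

Extend both functions by zero to $\mathbb R$. Their Fourier transforms are $O(|\xi|^{-M})$, so they have $Q$ bounded continuous derivatives on $\mathbb R$. In particular $u(0)=u_0(0)=0$.

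We claim that

$$\|x^au^{(b)}\|\le C\ell^aR^b\|u\|,\qquad0\le a,b\le Q. \tag{13}$$

In the sector $|\arg z|\le2\pi/3$ we have $|\tau+z|\ge(\tau+|z|)/2$ for $\tau\ge0$. Therefore, in this sector,

$$\Big|\frac{zA'(z)}{A(z)}\Big|=\Big|\int\frac{zR\,U(d\tau)}{(\tau+z)(\tau+z+R)}\Big|\le4\mu(R)\le\frac M4,\qquad\Big|\frac{zF'(z)}{F(z)}\Big|\le5M.$$

Let $p(\xi)=|F(i\xi)|$, which is an even function. For $\xi\ne0$, the disc with center $i\xi$ and radius $|\xi|/M$ lies in the sector, and $|F|\le e^{10}p(\xi)$ on it. Cauchy's estimate gives

$$|(z^bF)^{(a)}(i\xi)|\le CM^a|\xi|^{b-a}p(\xi). \tag{14}$$

Since $p(\xi)=O(|\xi|^M)$ at zero, these derivatives extend continuously to $\xi=0$.

Next, for $\xi>0$,

$$\Big|\frac{\xi p'(\xi)}{p(\xi)}-M\Big(\frac{\beta^2R^2}{\beta^2R^2+\xi^2}-\frac{\xi^2}{\xi^2+R^2/\beta^2}\Big)\Big|\le\frac M4.$$

The inner bracket is at least $7/16$ for $\xi\le\beta R$ and at most $-7/16$ for $\xi\ge R/\beta$. Also $3M/16\ge Q+2$. So $\xi^{-Q-2}p(\xi)$ increases on $(0,\beta R]$, and $\xi^{Q+2}p(\xi)$ decreases on $[R/\beta,\infty)$. With $\xi_0=\beta R/2$, $\xi_1=2R/\beta$ and $|j|\le Q$, this gives

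$$\int_0^{\xi_0}\xi^{2j}p^2\le\xi_0^{2j+1}p(\xi_0)^2\le\xi_0^{2j}\int_{\xi_0}^{2\xi_0}p^2,$$

$$\int_{\xi_1}^\infty\xi^{2j}p^2\le\xi_1^{2j+1}p(\xi_1)^2\le2\xi_1^{2j}\int_{\xi_1/2}^{\xi_1}p^2.$$

On $[\xi_0,\xi_1]$, $\xi$ is of order $R$. Hence $\int\xi^{2j}p^2\le CR^{2j}\int p^2$. Together with (14) and Plancherel's theorem, this proves (13).

It follows that $\int|u|\le C(\|u\|+\|xu\|)\le C\|u\|$, and $\int u=F(0+)=0$. Now apply $\sup\phi^2\le2\|\phi\|\|\phi'\|$ to $\phi=x^au^{(b)}$ with $a\in\{0,J+2\}$. Since $1/\ell\le R$, we get

$$|u^{(b)}(x)|\le C_2R^{b+1/2}\|u\|\,(1+x/\ell)^{-J-2},\qquad b=0,1. \tag{15}$$

**Step 3: the perturbation after convolution.** Let $f_*(x)=e^{-x}\mathbf 1_{x\ge0}$ and $h_*=f_*\star P_Y$. We show that

$$\int\frac{(u^{(b)}\star P_Y)^2}{h_*}\le\frac{CR^{2b}}n\|u\|^2,\qquad b=0,1. \tag{16}$$

The identity $F(z)G(z)=F_0(z)G(z+R)$ means that

$$u^{(b)}\star P_Y(x)=\mathbb E\big[u_0^{(b)}(x-Y)e^{-RY}\big].$$

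By the Cauchy–Schwarz inequality, the square of this expression is at most

$$h_*(x)\,\mathbb E\big[u_0^{(b)}(x-Y)^2e^{x-Y}e^{-2RY}\big].$$

So the left side of (16) is at most $G(2R)\int u_0^{(b)}(x)^2e^x\,dx$.

For large $n$ we have $\beta R\ge1$, so the poles of the rational function $F_0$ lie to the left of the line $z=-1/2+i\xi$. On this line,

$$|F_0(z)|^2\le\Big(1-\frac\beta{2R}\Big)^{-2M}\Big(1+\frac{\beta^2\xi^2}{R^2}\Big)^{-M}.$$

The first factor is bounded because $M\le CR$. Plancherel's theorem then gives $\int u_0^{(b)}(x)^2e^x\,dx\le CR^{2b+1}$.

On the other hand, $F(R)^2\le\|u\|^2/(2R)$ by the Cauchy–Schwarz inequality. Using (12),

$$\|u\|^2\ge2R\,G(2R)K(R)(1+\beta)^{-4M}\ge2R\,G(2R)\,n.$$

This proves (16). Inequalities (13), (15) and (16) are homogeneous in $u$, so we now rescale to $\|u\|=1$.

**Step 4: smoothness.** For $a\le J$ and $b\le a+J$, we have $\ell^aR^b=M^aR^{b-a}\le N^J$. By (10) and (13),

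$$[u]_s^2\le CN^s.$$

By (11) and (13), $[\,|u|\,]_1^2\le\int x(u'^2+u^2)\le C\ell R^2=CN$. Hölder's inequality gives

$$[\,|u|\,]_s^2\le CN^s\qquad\text{if }s\le1.$$

Finally, let $H(x)=(1+x/\ell)^{-J-1}$. For $a,b$ as above, $\|x^aH^{(b)}\|\le C\ell^{a-b+1/2}\le C\ell^{1/2-J}$. Since $\|H\|\le\ell^{1/2}$, inequality (10) gives

$$[H]_s^2\le C\ell^{1-s}.$$

**Step 5: the two hypotheses.** Let $\delta=c_0N^{-s/2}$, where $c_0$ is a small constant. Note that $[f_*]_s=0$, since $f_*$ is proportional to $\varphi_0$.

*Density.* Take $\omega=|u|$ if $s\le1$, and $\omega=C_2R^{1/2}H$ if $s>1$. In the second case, $[\omega]_s^2\le CR^sM^{1-s}$ and $\int\omega\le CR^{1/2}$. Thus, in both cases,

$$\omega\ge|u|,\qquad[\omega]_s^2\le CN^s,\qquad\int\omega\le CN^{s/2}.$$

For small $c_0$, the functions

$$f_\pm=\Big(1-\delta\int\omega\Big)f_*+\delta(\omega\pm u)$$

are therefore densities in $\Theta^s(L)$, and $f_\pm\ge f_*/2$. Let $h_\pm=f_\pm\star P_Y$. By (16) with $b=0$,

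$$\int\frac{(h_+-h_-)^2}{h_-}\le\frac{C\delta^2}n\le\frac1n.$$

*Survival function, $s\ge2$.* Take $\omega=C_2R^{3/2}\ell H/(J+1)$. By (15) and Step 4,

$$-\omega'\ge|u'|,\qquad[\omega]_s^2\le CR^sM^{3-s}\le CN^s,\qquad\omega(0)\le CMR^{1/2}\le CN^{s/2}.$$

For small $c_0$, the functions

$$S_\pm=(1-\delta\omega(0))e^{-x}+\delta(\omega\pm u)$$

equal $1$ at zero, vanish at infinity and satisfy $-S_\pm'\ge f_*/2$. They are survival functions in $\Theta^s(L)$. Let $h_\pm=(-S_\pm')\star P_Y$. By (16) with $b=1$, and since $R\le N$,

$$\int\frac{(h_+-h_-)^2}{h_-}\le\frac{C\delta^2R^2}n\le\frac1n.$$

In both problems the two targets are at distance $2\delta$, and the Kullback–Leibler divergence between the two sample laws is at most $1$. Every test between them then has maximal error probability at least $1/(4e)$ (Tsybakov, 2009, Theorem 2.2). The minimax risk is thus at least $\delta^2/(4e)\ge c\,m_n^{-s}$. ∎

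### 7.3. Proof of Proposition 3.5

We first show that (3) forces $m<\bar R_n\log n$ for large $n$. Suppose instead that $m\ge\bar R_n\log n$. Let $w=(\bar R_n-1)/(\bar R_n+1)$, so that $w^m\le e^{-2m/\bar R_n}\le n^{-2}$.

The infinite Toeplitz matrix ${}^t\mathbf G_\infty$ is a contraction on square-summable sequences, because $|G|\le1$ on the right half-plane. The sequence $a=(w^k)_{k\ge0}$ is an eigenvector with eigenvalue $G(\bar R_n)=n^{-1/2}$. Its truncation $a'$ to the first $m$ coordinates satisfies $|a-a'|=w^m|a|$. Therefore

$$|{}^t\mathbf G_ma'|\le(n^{-1/2}+n^{-2})|a|\le4n^{-1/2}|a'|.$$

Thus $\varrho_m^2\ge n/16$, which contradicts (3) for large $n$.

It remains to find, for each $m$, a density $f\in\Theta^s(L)$ with $\|f-f_m\|^2\ge cm^{-s}$. Fix a smooth nonzero function $\chi$ supported in $[1,2]$, and put $q=\nu^{-1}(\chi(x)\sin\nu x)'$ for $\nu\ge1$. Then $\int q=0$, $|q|\le C$, and $[q]_s\le C\nu^s$ by (10). Also $\|q\|^2\to\|\chi\|^2/2$ as $\nu\to\infty$.

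For $\phi\in\mathcal S_m$, the equality in (11) gives $\int_1^2\phi'^2\le9m\|\phi\|^2$. Integrating by parts,

$$|\langle q,\phi\rangle|\le3\sqrt m\,\|\chi\|\|\phi\|/\nu.$$

Choose $\nu=C'\sqrt m$ with $C'$ large. Then $\|q-q_m\|\ge\|\chi\|/2$, and $f=f_*+c\nu^{-s}q$ has the required properties for small $c$. Apply this with $m=\lceil\bar R_n\log n\rceil$. ∎

### 7.4. Proof of Theorem 4.1

Constants in this proof depend only on $\varepsilon$, and in the last step also on $\kappa$. Let $\zeta_k\in\mathbb R^k$ be the coefficient vector of $\hat\theta_k-\theta_k$.

Call a random variable $T$ *$k$-small* if $\mathbb ET_+\le C/(k^2n)$. A sufficient condition is

$$\mathbb P\big(T>CD_k(y+y^2)/n\big)\le e^{-\lambda_k-y}\qquad\text{for all }y\ge0.$$

Indeed, integration in $y$ then gives $\mathbb ET_+\le CD_ke^{-\lambda_k}/n=C/(D_k^2n)$, and $D_k\ge k$.

We apply the inequalities of Section 8 at level $x=\lambda_k+y\ge1$. Since $v_k\le D_k$,

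$$\frac{v_kx}n+\frac{D_kx^2}{n^2}\le2r_k+\frac{2D_k(y+y^2)}n. \tag{17}$$

Define $\eta\in(0,1)$ by $(1+\eta)/(1-\eta)=1+\varepsilon$. We claim that the following variables are $k$-small:

1. $|\zeta_k|^2-(1+\eta)V_k/n-Cr_k$;
2. $\langle a,\zeta_k\rangle^2-Cr_k$, for any fixed unit vector $a$;
3. $(1-\eta)V_k/n-\hat V_k/n-Cr_k$;
4. $r_k-4\hat r_k$.

For the first, apply Lemma 8.1 to the centered variables $\langle a,\Psi_k(Z)-\mathbb E\Psi_k(Z)\rangle$, with $a$ in a countable dense subset of the unit sphere. They are bounded by $2\sqrt{D_k}$ and have variance at most $v_k$. Also $\mathbb E|\zeta_k|\le\sqrt{V_k/n}$. Choose the parameter $\eta'$ of the lemma so that $(1+\eta')^3=1+\eta$. Square the resulting bound using $(t+t')^2\le(1+\eta')t^2+(1+1/\eta')t'^2$, and apply (17).

The second follows in the same way from a single vector $a$, since $\mathbb E|\langle a,\zeta_k\rangle|\le\sqrt{v_k/n}$. The third is Lemma 8.2 applied to $|\Psi_k(Z_i)|^2$.

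For the fourth, apply Lemma 8.2 with parameter $1/2$ to $\langle a,\Psi_k(Z_i)\rangle^2$, where $a$ is a leading unit eigenvector of $\Sigma_k$. With probability at least $1-e^{-x}$, we get $v_k\le2\hat v_k+2D_kx/n$. This implies $r_k\le4\hat r_k+D_ky^2/n^2$.

Now fix $m\in\mathcal M$. For $k\in\mathcal M$, let $j=k\vee m$ and $\Delta_k=\langle\theta_k-\theta_m,\hat\theta_j-\theta_j\rangle$. For a deterministic unit vector $a_k\in\mathbb R^j$,

$$2\Delta_k\le\varepsilon\|\theta_k-\theta_m\|^2+\varepsilon^{-1}\langle a_k,\zeta_j\rangle^2.$$

We have $r_j\le r_k+r_m$, and a $j$-small variable is $k$-small. The four claims therefore show that, for $\kappa\ge\kappa_0(\varepsilon)$,

$$T_k=2|\zeta_k|^2+2\Delta_k-\varepsilon\|\theta_k-\theta_m\|^2-\widehat{\operatorname{pen}}(k)-Cr_m$$

is $k$-small. In particular, $\mathbb E(T_{\hat m})_+\le\sum_k\mathbb E(T_k)_+\le C/n$.

For every $k$,

$$\|\hat\theta_k-\theta\|^2=\|\theta\|^2-\|\hat\theta_k\|^2+2|\zeta_k|^2+2\langle\theta_k,\hat\theta_k-\theta_k\rangle.$$

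Because the estimators are nested, the scalar products for $k$ and for $m$ in this identity differ by $\Delta_k$. The definition of $\hat m$ thus gives

$$\|\hat\theta_{\hat m}-\theta\|^2\le\|\hat\theta_m-\theta\|^2+\widehat{\operatorname{pen}}(m)-2|\zeta_m|^2+\varepsilon\|\theta_{\hat m}-\theta_m\|^2+Cr_m+T_{\hat m}. \tag{18}$$

Orthogonality gives $\|\theta_{\hat m}-\theta_m\|^2\le\|\hat\theta_{\hat m}-\theta\|^2+\|\theta-\theta_m\|^2$. Next,

$$\mathbb E\hat V_m/n=\mathbb E|\zeta_m|^2+\|\theta_m\|^2/n\le\mathbb E|\zeta_m|^2+r_m.$$

By Lemma 8.3, $\mathbb E\hat v_m\le2v_m+D_m(\log m)/n$, so $\mathbb E\hat r_m\le2r_m$. Taking expectations in (18), we obtain

$$(1-\varepsilon)\,\mathbb E\|\hat\theta_{\hat m}-\theta\|^2\le(1+2\varepsilon)\,\mathbb E\|\hat\theta_m-\theta\|^2+Cr_m+C/n.$$

Since $(1+2\varepsilon)/(1-\varepsilon)\le1+6\varepsilon$, the theorem follows. ∎

### 7.5. Proofs of Corollary 4.2 and Theorem 4.3

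*Proof of Corollary 4.2.* a) The density of $Z$ is bounded by $\|g\|_\infty$. Hence $\Sigma_m\le\|g\|_\infty\mathbf G_m^{-1}\,{}^t\mathbf G_m^{-1}$ as quadratic forms. Together with $|\vec\varphi_m|^2\le2m$, this gives

$$V_m\le2m\varrho_m^2\wedge\|g\|_\infty\|\mathbf G_m^{-1}\|_F^2,\qquad v_m\le\|g\|_\infty\varrho_m^2.$$

The function $1/G(z_w)$ is analytic near $w=0$, so $\varrho_m\le C^m$. With (3), this yields $\lambda_m\le C(m\wedge\log n)$. Condition (3) also gives $m\le n/\log n$, so $m\lambda_m\le Cn$. Therefore $r_m\le C(m\wedge\log n)\varrho_m^2/n$. Apply Theorem 4.1 and (8).

b) Bessel's inequality gives $|\vec\Phi_m(x)|^2\le x$, as observed by Mabon. Hence $v_m\le V_m\le4\varrho_m^2\,\mathbb EZ$.

By (5), $\mathbf G_m$ maps the vector of ones to $2^{-1/2}(b_k(g))_{k<m}$. Thus $2m\le\|g\|^2\varrho_m^2\le Cn/\log n$. It follows that $\lambda_m\le C\log n$ and $r_m\le C\varrho_m^2(\log n)/n$. Conclude as in a). ∎

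*Proof of Theorem 4.3.* Theorem 4.1, identity (8) and Proposition 3.3 give the upper bounds. The term $C/n$ is negligible because $m_n=n^{o(1)}$. The lower bound is Theorem 3.4, which does not use (T2). ∎

### 7.6. Proof of Corollary 5.1

All three families are generalized gamma convolutions, by the references in Section 3.1. They have no shift, since $\Lambda(t)=o(t)$ in each case.

*Stable laws.* Here $\mu(t)=\alpha t^\alpha$, so (T2) and (T3) hold and $m_n=\alpha(\log n)^{1+1/\alpha}$.

*Second family.* Laplace's method gives $\Lambda(t)\sim\min_y(ty+c/y)=2\sqrt{ct}$. Since $\Lambda'$ is monotone, the monotone density theorem gives $\mu(t)\sim\sqrt{ct}$. So (T2) and (T3) hold, $R_n\asymp(\log n)^2$ and $m_n\asymp(\log n)^3$.

*Log-normal laws.* The parameter $a$ only multiplies $R_n$, $\bar R_n$ and $m_n$ by $e^{-a}$, so take $a=0$. Then

$$G(t)=\frac1{\sigma\sqrt{2\pi}}\int_{\mathbb R}\exp\Big(-te^{-y}-\frac{y^2}{2\sigma^2}\Big)dy.$$

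As in Asmussen et al. (2016), let $W>0$ solve $We^W=\sigma^2t$. The function $te^{-y}+y^2/(2\sigma^2)$ has its minimum $(W^2+2W)/(2\sigma^2)$ at $y=W$. Its second derivative is at least $\sigma^{-2}$, so $\Lambda(t)$ is at least this minimum. Restricting the integral to $[W,W+1]$ gives an upper bound, and together

$$\Lambda(t)=\frac{W^2}{2\sigma^2}+O(W),\qquad t\to\infty.$$

In particular $\Lambda(e^y)\sim y^2/(2\sigma^2)$. Its derivative $\mu(e^y)$ is monotone, so $\mu(t)\sim\sigma^{-2}\log t$. Conditions (T2) and (T3) follow.

At $t=R_n$ we have $W=\sigma\sqrt{2\log n}+O(1)$, and at $t=\bar R_n$ we have $W=\sigma\sqrt{\log n}+O(1)$. Therefore

$$m_n\asymp(\log n)\,e^{\sigma\sqrt{2\log n}},\qquad\bar R_n\asymp\sqrt{\log n}\;e^{\sigma\sqrt{\log n}}.$$

Theorem 4.3 and Proposition 3.5 finish the proof. ∎

## 8. Appendix

**Lemma 8.1** (Bousquet, 2002; see Massart, 2007, Section 5.3). *Let $Z_1,\dots,Z_n$ be i.i.d. Let $\mathcal F$ be a countable class of functions with $\mathbb E\phi(Z_1)=0$, $|\phi|\le b$ and $\mathbb E\phi(Z_1)^2\le v$. Put $T=\sup_{\phi\in\mathcal F}|n^{-1}\sum_i\phi(Z_i)|$. For $x,\eta'>0$, with probability at least $1-e^{-x}$,*

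$$T\le(1+\eta')\mathbb ET+\sqrt{\frac{2vx}n}+\Big(\frac13+\frac1{\eta'}\Big)\frac{bx}n.$$

**Lemma 8.2.** *Let $T_1,\dots,T_n$ be i.i.d. in $[0,D]$ with mean $t$. For $x,\eta>0$, with probability at least $1-e^{-x}$,*

$$\frac1n\sum_iT_i\ge(1-\eta)t-\frac{Dx}{2\eta n}.$$

*Proof.* This is standard. For $a\ge0$ we have $\mathbb Ee^{-aT_1}\le\exp(-at+a^2Dt/2)$. Apply Chernoff's bound with $a=2\eta/D$. ∎

**Lemma 8.3** (Tropp, 2015, Theorem 5.1.1). *Let $\hat\Sigma$ be the average of $n$ i.i.d. positive semidefinite $m\times m$ matrices with spectral norm at most $D$. Then*

$$\mathbb E\varrho(\hat\Sigma)\le(e-1)\varrho(\mathbb E\hat\Sigma)+\frac{D\log m}n.$$
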